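# Fair Turn-Taking with Indivisible Users in Repeated Weighted Congestion Games: Separating Equity from Equality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artificial currencies aim to make an efficient allocation fair by having users take turns on the slow resources. For users of unequal weights, this has been established for two resources and a continuum population. We study $n$ indivisible users with arbitrary weights who share a totally unimodular strategy set, such as the routes between one origin and one destination of an acyclic network.

First, we show that all users can be given exactly the system-optimal frequencies of use while every load has variance at most $\pi^2w_{\max}^2/24$. This bound depends on neither the network nor $n$, and it is optimal within a factor $\pi^2/6$. A second scheme keeps every load within $\frac32(1+\log^*n)w_{\max}$ of the optimum on every day.

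Second, we give a currency scheme in which the operator assigns routes from balances and bids, and overdrafts are allowed. If the optimum is unique and uses routes of different latencies, and the weights are small enough, it achieves perfect equity with daily load errors $O(w_{\max}\log^*n)$ under any bidding behavior.

Third, we construct networks on which divisible users can reach perfect equality at the optimum, while indivisible users can do so only with load errors $n^{\Omega(1)}w_{\max}$.

## I. Introduction

An efficient allocation of roads, charging slots or computing capacity usually serves some users better than others. If the allocation is repeated, the users can take turns. Artificial currencies (ACs) organize such turn-taking without money [2]–[4].

Pedroso, Agazzi, Heemels and Salazar [1] brought this idea to users who contribute different *weights* to congestion. They distinguish *equity*, which asks for equal average latencies, from *equality*, which asks for equal average latencies per unit of weight. For two resources and a continuum of users, they design prices for each criterion. From suitable initial conditions, both designs come arbitrarily close to the system optimum (SO). Their premise is that repetition removes the conflict between fairness and efficiency.

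This paper asks whether that premise holds for finite populations on general networks. In a continuum, a random half of the users carries exactly half of the weight. With $n$ users, independent choices produce load errors of order $\sqrt n$ times a typical weight. Users of equal weight can avoid these errors by rotating through the routes of one good assignment, as in Wardropian cycles [5]. Weighted users cannot, because exchanging two of them changes the loads.

For parallel resources, classical rounding gives each user any prescribed frequencies with load errors $O(w_{\max})$ [6], [7]. On networks, the standard linear-algebraic bound [8] grows with the length of the routes. Single-source unsplittable flow theory gives a one-sided bound on all networks [9], and two-sided bounds for weights that divide one another [10], for planar networks [11] and for series-parallel networks [12]. See [13]–[15] for recent work on general networks. That literature concerns aggregate loads and costs. On general networks, we know of no earlier network-independent bound that also fixes the frequencies of every weighted user.

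*Statement of Contributions:* All results concern users with a common totally unimodular strategy set.

1. Equal frequencies of use are compatible with load variance $O(w_{\max}^2)$ (Theorem 1). By a different construction, they are compatible with a sure load error $O(w_{\max}\log^*n)$ (Theorem 2).
2. Under an explicit small-weight condition, an AC with operator-assigned routes achieves perfect equity in the latencies actually experienced. It allows random participation, any initial balances and any bidding behavior (Theorem 3).
3. Perfect equality can force polynomial load errors on every scheme, even when divisible users attain it at the SO (Theorem 4). On the same instances, Theorem 3 gives perfect equity.

*Organization:* Section II states the problem and Section III the results. Section IV evaluates the bounds and Section V concludes. The proofs of the theorems are in the Appendix.

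*Notation:* We write $[n]=\{1,\dots,n\}$ and $H_k=\sum_{j=1}^k1/j$. Floors, ceilings and inequalities between vectors are entrywise. The iterated logarithm is defined by $\log^*1=0$ and $\log^*k=1+\log^*\lfloor\log_2k\rfloor$ for integers $k\ge2$. It is nondecreasing and at most $4$ for $k<2^{65536}$.

## II. Problem Statement

User $i\in[n]$ has weight $w_i>0$. Let $w(A)=\sum_{i\in A}w_i$, $W=w([n])$ and $w_{\max}=\max_iw_i$. There is a finite set $\mathcal R$ of resources. The common strategy set and its relaxation are
$$\mathcal S=\{s\in\{0,1\}^{\mathcal R}:Gs=b\}\ne\emptyset,\qquad \mathcal X=\{x\in[0,1]^{\mathcal R}:Gx=b\},$$
where $G$ is totally unimodular and $b$ is integral. This covers parallel resources, the origin–destination paths of an acyclic network, and the perfect matchings of a bipartite graph.

An *assignment* gives each user a strategy $s_i\in\mathcal S$ and produces the load $f=\sum_iw_is_i$. Resource $e$ has a continuous latency function $l_e$, and user $i$ experiences the latency $s_i^\top l(f)$, where $l(f)=(l_e(f_e))_e$. Everyone participates every day, except in Section III-B.

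### A. Efficiency

The societal cost $C$ is a continuous function of the load. Let $x^\star$ minimize $C(Wx)$ over $\mathcal X$, and put $f^\star=Wx^\star$ and $l^\star=l(f^\star)$. This is the SO for divisible users, so no assignment costs less than $C(f^\star)$. We measure efficiency by the *load error* $f-f^\star$.

### B. Fairness: Equity and Equality

Let $L_t(i)$ be the average latency of user $i$ over the days before $t$ on which she participated. Following [1], the inequity $\mathrm{InEqt}_t$ and the inequality $\mathrm{InEql}_t$ are the standard deviations across users of $L_t(i)$ and of $L_t(i)/w_i$.

A *lottery* is a random assignment. Its inequity and inequality are defined in the same way from the expected latencies $\mathbb E[s_i^\top l(f)]$. Independent daily draws realize these values in the long run. Conversely, the first $t$ days of any scheme form a lottery by picking a day uniformly at random.

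We call $\mathbb Es_i$ the *frequencies* of user $i$, and $l^{\star\top}\mathbb Es_i$ her *nominal latency*.

### C. Design Problem

**Problem 1.** Make $\mathrm{InEqt}_t$ (or $\mathrm{InEql}_t$) tend to zero while keeping the daily load errors small in units of $w_{\max}$, with a bound that does not depend on the network.

## III. Turn-Taking Design

### A. Design for Equity

**Definition 1.** For $A\subseteq[n]$ and $x\in\mathcal X$, an *$x$-lottery for $A$* is a random family of strategies $(s_i)_{i\in A}$ with $\mathbb Es_i=x$ for every $i\in A$. Its *error* is $\varepsilon=\sum_{i\in A}w_i(s_i-x)$.

An $x^\star$-lottery for $[n]$ has mean load $f^\star$ and gives everyone the same nominal latency. It is the finite counterpart of the equity design of [1].

**Theorem 1.** *For every $A\subseteq[n]$ and $x\in\mathcal X$ there is an $x$-lottery for $A$ such that, for every resource $e$ and every $z>0$,*
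$$\mathbb E\,\varepsilon_e^2\le\frac{\pi^2}{24}w_{\max}^2,\qquad P\big(|\varepsilon_e|\ge zw_{\max}\big)\le2\exp(-12z^2/\pi^2).$$

*Proof.* See Appendix A.

The constant $\pi^2/24$ cannot be replaced by one below $1/4$. Indeed, an odd number of equal weights on two resources, with $x=(\frac12,\frac12)$, always has $|\varepsilon_e|\ge w_{\max}/2$.

In a very large network, Theorem 1 still allows some resource to be far from its target each day. The next result controls all resources at once. Let $\nu=\min\{n,\lfloor2W/w_{\max}\rfloor\}$.

**Theorem 2.** *For every $A\subseteq[n]$ and $x\in\mathcal X$ there is an $x$-lottery for $A$ in which every outcome satisfies*
$$\|\varepsilon\|_\infty\le\tfrac32(1+\log^*\nu)\,w_{\max}.$$

*Proof.* See Appendix B.

For fewer than $2^{65536}$ users, the bound is at most $7.5\,w_{\max}$. The idea is to hold back a group of users with similar weights and to round the other weights up to a few values. Once those other users are routed, the capacity they leave unused forms a flow, and the group held back is routed on it.

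**Remark 1.** If $C(f)=\sum_eC_e(f_e)$ with $|C_e''|\le\mu_e$, then Taylor's formula and Theorem 1 give
$$\mathbb E\,C(f)\le C(f^\star)+\frac{\pi^2}{48}w_{\max}^2\sum_e\mu_e .$$
If $C$ is $L_C$-Lipschitz in the maximum norm, Theorem 2 gives $C(f)\le C(f^\star)+\frac32L_C(1+\log^*\nu)w_{\max}$ on every day.

**Remark 2.** Each lottery is sampled by $O(n)$ roundings in integral polytopes. With several origin–destination pairs, one can treat the pairs independently. The variances, or the sure bounds, then add over the pairs that use a resource.

### B. Artificial Currency Mechanism

Equal frequencies do not quite equalize experienced latencies, because a user's route is correlated with the loads. They also give users no say in when they travel fast. A currency addresses both points.

Each user now participates with probability $P_{\rm go}\in(0,1]$, independently of the other users and of the past. In this subsection, $x^\star$ is optimal for the demand $P_{\rm go}W$, and we put $l^\star=l(P_{\rm go}Wx^\star)$ and $\lambda=l^{\star\top}x^\star$. Assume that there is a vector $d$ with
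$$x^\star\pm d\in\mathcal X,\qquad g:=l^{\star\top}d>0. \tag{1}$$
This holds whenever $x^\star$ is a mixture that uses two strategies of different latencies, as is assumed in [1].

For a nonempty set $A$ of participants, let $x_A$ be optimal for the demand $w(A)$, with $x_A=x^\star$ if $w(A)=P_{\rm go}W$. Let $\gamma_A$ be the largest $\gamma\in[0,1]$ with $x_A\pm\gamma d\in\mathcal X$.

User $i$ holds a balance $K_t(i)\in\mathbb R$. Put $\bar K_t=\sum_iw_iK_t(i)/W$ and fix a bid limit $B\ge0$. Day $t$, with participants $A$, runs as follows.

1. Each participant submits a bid $\beta_i\in[-B,B]$. The participants are ordered by decreasing *score* $K_t(i)+\beta_i$.
2. The *pivot* is the first user at whom the cumulative weight reaches $w(A)/2$. Set $u_i=1$ before the pivot and $u_i=-1$ after her. The pivot gets the value in $[-1,1]$ that makes $\sum_{i\in A}w_iu_i=0$.
3. Strategies are drawn with frequencies $x_A-u_i\gamma_Ad$. Theorem 2 is applied to each of the two groups, and the pivot is drawn separately.
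4. Each participant pays $\rho_t$ minus her experienced latency, where $\rho_t=\lambda+g\operatorname{sgn}\bar K_t$. A negative payment is a reward.

Serving those who are owed most is the principle of the Fagin–Williams carpool rule [16]. The bids let users move up the order on urgent days.

Put $\Delta=(4+3\log^*\nu)w_{\max}$ and
$$\zeta_A=\max_{s,f}\big|s^\top(l(f)-l^\star)\big|+\big|l^{\star\top}(x_A-x^\star)\big|+(1-\gamma_A)g,$$
where the maximum is over $s\in\mathcal S$ and $f\in[0,W]^{\mathcal R}$ with $\|f-w(A)x_A\|_\infty\le\Delta$. Let $\zeta=\max_i\mathbb E[\zeta_A\mid i\in A]$. For $P_{\rm go}=1$, this is the largest change in the latency of a strategy that load errors of size $\Delta$ can cause.

**Theorem 3.** *Assume (1) and $\zeta<P_{\rm go}\,g/2$. For all initial balances and any nonanticipating bidding behavior:*

*(i) on every day, $\|f-w(A)x_A\|_\infty\le\Delta$;*

*(ii) $\mathrm{InEqt}_t\to0$ almost surely;*

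*(iii) $\sup_{t\ge1}\frac1t\sum_{\tau<t}\mathbb E|K_\tau(i)|<\infty$ for every $i$.*

*Moreover, fix $\mathcal S,l,C,W,P_{\rm go}$ and a vector $d$ satisfying (1), and suppose that $x^\star$ is the unique optimum. Then $\zeta<P_{\rm go}\,g/2$ holds for every population with sufficiently small $w_{\max}$.*

*Proof.* See Appendix C.

**Remark 3.** The theorem covers rational, boundedly rational and colluding bidders. The mechanism differs from the posted prices of [1], since the operator selects the routes and balances may be negative. We make no claim about urgency-weighted welfare.

### C. Design for Equality

As in [1], a design for divisible users prescribes frequencies $x^i\in\mathcal X$ with $\sum_iw_ix^i=f^\star$. Any such design can be approximated.

**Corollary 1.** *Suppose that the numbers $\lambda_i=l^{\star\top}x^i$ lie in an interval of length $\Lambda$. For every integer $k\ge1$ there is a lottery with mean load $f^\star$, nominal latencies within $\Lambda/k$ of the $\lambda_i$, and $\|f-f^\star\|_\infty\le\frac32k(1+\log^*\nu)w_{\max}$.*

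*Proof.* Cut the interval into $k$ equal parts and group the users accordingly. Apply Theorem 2 to each nonempty group, with $x$ the weighted mean of its $x^i$. ∎

The load error in this bound grows as the approximation improves. The next theorem shows that exact equality can indeed require large errors.

**Theorem 4.** *For infinitely many $n$ there is an acyclic network with one origin and one destination, strictly increasing affine latencies, cost $C(f)=f^\top l(f)$, and $n$ users with weights in $(1,2]$ who participate every day, such that:*

*(i) the SO is unique, and divisible users can attain it with perfect equality;*

*(ii) for some $\eta>0$ depending on the instance, every lottery with*
$$\max_e\sqrt{\mathbb E(f_e-f_e^\star)^2}\le\tfrac1{40}\,n^{1/132}\,w_{\max}$$
*has inequality at least $\eta$;*

*(iii) Theorem 3 applies, so perfect equity is attainable with daily errors at most $(4+3\log^*n)w_{\max}$.*

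*Proof.* See Appendix D.

By Section II-B, part (ii) constrains every scheme, including monetary tolls and central assignment. If $\mathrm{InEql}_t\to0$, then for every large $t$ some arc has a root-mean-square error above this bound over the first $t$ days. We have not optimized the exponent.

## IV. Numerical Illustration

The example of [1] has weights in $[\frac12,\frac32]$ with mean $1$ and standard deviation $0.15$. Its fast resource has optimal frequency about $0.589$. The table evaluates the formulas above for such weights, with full participation, on a resource of that frequency in an arbitrary network. Independent choices have variance $x_e(1-x_e)\sum_iw_i^2$.

| Load error, in weight units | $n=10^3$ | $n=10^6$ |
|---|---|---|
| Independent choices, standard deviation | $\approx16$ | $\approx500$ |
| Theorem 1, standard deviation | $\le0.97$ | $\le0.97$ |
| Theorem 2, worst resource on the worst day | $\le9$ | $\le11.25$ |

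## V. Conclusions

For indivisible weighted users with a common totally unimodular strategy set, equal turns cost only a few users' weight per resource, whatever the size of the network. When weights are small and the optimum is nondegenerate, a currency turns this into perfect equity under any bidding behavior. Perfect equality can instead force polynomial load errors. The two criteria of [1] therefore differ in a way that neither a continuum model nor a two-resource model reveals.

We have not determined whether $\log^*n$ in Theorem 2 can be replaced by a constant, nor the best exponent in Theorem 4.

## Appendix: Proofs of Section III

### A. Proof of Theorem 1

We use the Hoffman–Kruskal theorem: if $G$ is totally unimodular and $b',p,q$ are integral, then $\{y:Gy=b',\ p\le y\le q\}$ has integral vertices. The first lemma is a standard consequence, whose last part is due to Baum and Trotter; see [17, Ch. 19].

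**Lemma 1.** *Let $k\ge1$ be an integer.*

*(a) For $x\in\mathcal X$ there is a random integral $y\in k\mathcal X$ with $\mathbb Ey=kx$ and $\lfloor kx\rfloor\le y\le\lceil kx\rceil$. We call it a rounding of $kx$.*

*(b) If $y\in k\mathcal X$ is integral, $0<j<k$ is an integer and $y'$ is a rounding of $j(y/k)$, then $y-y'\in(k-j)\mathcal X$.*

*(c) Every integral $y\in k\mathcal X$ is a sum of $k$ strategies.*

*Proof.* The polytope $\{y:Gy=kb,\ \lfloor kx\rfloor\le y\le\lceil kx\rceil\}$ contains $kx$, lies in $k\mathcal X$ and has integral vertices. This proves (a). In (b), we have $G(y-y')=(k-j)b$, and $y-y'$ lies between the floor and the ceiling of $(k-j)y/k$. Its entries therefore lie in $[0,k-j]$. Repeating (b) with $j=1$ proves (c). ∎

Each entry of a rounding error $y-kx$ has mean zero and ranges over an interval of length at most one. In particular, it has absolute value at most one.

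The next lemma merges close weights so that only their difference contributes to the error. This is reminiscent of the differencing method [18].

**Lemma 2.** *Let the weights in $A$ take the values $v_1<\dots<v_k$, and let $x\in\mathcal X$. There is an $x$-lottery for $A$ with error $\sum_{j=1}^ka_j\xi^j$, where $\xi^1,\dots,\xi^k$ are the errors of successive roundings, each performed conditionally on the earlier ones. The coefficients $a_j\ge0$ are deterministic, and either of the following can be arranged:*

*(a) $a_j\le v_k/j$ for all $j$;*

*(b) $a_1\le v_k$, and $a_j\le(v_k-v_1)/(j-1)$ for $j\ge2$.*

*Proof.* Let group $c$ consist of the $n_c$ users of weight $v_c$. It suffices to construct random integral $y^c\in n_c\mathcal X$ with
$$\mathbb Ey^c=n_cx,\qquad\sum_cv_c(y^c-n_cx)=\sum_ja_j\xi^j.$$
Indeed, we can then split $y^c$ into $n_c$ strategies and hand them to group $c$ in uniformly random order.

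We use induction on $k$. For $k=1$, round $n_1x$.

For $k>1$, *merging* groups $c$ and $c+1$ means replacing them by one group of size $N=n_c+n_{c+1}$ and weight $\bar v=(n_cv_c+n_{c+1}v_{c+1})/N$. This increases neither the largest weight nor the range of the weights. Apply the induction hypothesis, and let $y$ be the vector of the merged group. Let $y^{c+1}$ be a rounding of $n_{c+1}y/N$, with error $\xi^k$, and put $y^c=y-y^{c+1}$. By Lemma 1, both vectors are feasible and have the required means. Moreover,
$$v_cy^c+v_{c+1}y^{c+1}=\bar vy+(v_{c+1}-v_c)\xi^k .$$
The error thus gains one term, with $a_k=v_{c+1}-v_c$.

For (b), merge the two closest weights. Their gap is at most $(v_k-v_1)/(k-1)$.

For (a), set $v_0=0$. Some gap $v_{c+1}-v_c$ with $0\le c<k$ is at most $v_k/k$. If $c\ge1$, merge these two groups. If $c=0$, apply the induction hypothesis to groups $2,\dots,k$ and round $n_1x$ independently, which gives $a_k=v_1$. ∎

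Use the lottery of Lemma 2(a). For each $e$, the terms $a_j\xi^j_e$ are martingale differences, and the $j$th has conditional range at most $w_{\max}/j$. Hence
$$\mathbb E\varepsilon_e^2\le\frac{w_{\max}^2}4\sum_{j\ge1}\frac1{j^2}=\frac{\pi^2}{24}w_{\max}^2 .$$
The Azuma–Hoeffding inequality bounds $P(|\varepsilon_e|\ge zw_{\max})$ by $2\exp(-2z^2/\sum_{j\ge1}j^{-2})$, which is the stated tail bound. ∎

### B. Proof of Theorem 2

Rounding sizes up to a few values is a standard device in bin packing [19]. Here the resulting slack is reused in a way that preserves every user's frequencies.

**Lemma 3.** *Consider any finite population whose weights lie in $(\frac12,1]$ and take at most $k$ values. For every $x\in\mathcal X$ it has an $x$-lottery with $\|\varepsilon\|_\infty\le1+\frac32\log^*k$ in every outcome.*

*Proof.* We use induction on $k$. The case $k=1$ follows from Lemma 2.

Let $k\ge2$ and $m=\lfloor\log_2k\rfloor+1$, and let $N$ be the number of users. Cut $(\frac12,1]$ into $m$ intervals of length $1/(2m)$, each open on the left and closed on the right. Let $R$ be the set of users in a most populated interval, and let $U$ be the set of all other users.

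For $i\in U$, let $\hat w_i$ be the right endpoint of the interval containing $w_i$. The total padding satisfies
$$p:=\sum_{i\in U}(\hat w_i-w_i)\le\frac N{2m}\le\frac{|R|}2\le w(R). \tag{2}$$

The weights $\hat w_i$ lie in $(\frac12,1]$ and take at most $m-1=\lfloor\log_2k\rfloor<k$ values. By induction, we can draw $(s_i)_{i\in U}$ with $\mathbb Es_i=x$ and
$$\Big\|\sum_{i\in U}\hat w_i(s_i-x)\Big\|_\infty\le1+\tfrac32(\log^*k-1). \tag{3}$$
This is trivial if $U$ is empty. Define
$$x'=\frac1{w(R)}\Big(\sum_{i\in U}(\hat w_i-w_i)s_i+(w(R)-p)\,x\Big).$$
By (2), $x'$ is a convex combination of points of $\mathcal X$. Also, $\mathbb Ex'=x$.

Conditionally on $(s_i)_{i\in U}$, draw the $x'$-lottery of Lemma 2(b) for $R$. Every user of $R$ then has unconditional frequencies $x$. Since $H_{k-1}\le\log_2k<m$,
$$\Big\|\sum_{i\in R}w_i(s_i-x')\Big\|_\infty\le1+\frac{H_{k-1}}{2m}\le\frac32. \tag{4}$$

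Finally, $w(R)(x'-x)=\sum_{i\in U}(\hat w_i-w_i)(s_i-x)$, and therefore
$$\sum_{i\in U\cup R}w_i(s_i-x)=\sum_{i\in U}\hat w_i(s_i-x)+\sum_{i\in R}w_i(s_i-x').$$
Adding (3) and (4) completes the induction. ∎

Scale the weights so that $w_{\max}=1$. While two users of $A$ have weight at most $\frac12$, replace them by a single user with their total weight. They will share a strategy.

At the end, at most one user has weight at most $\frac12$. Draw her strategy separately with mean $x$, which contributes an error of at most $\frac12$. The remaining users number at most $\nu$ and have weights in $(\frac12,1]$. By Lemma 3, the total error is at most $\frac32+\frac32\log^*\nu$. ∎

### C. Proof of Theorem 3

*Loads.* Since $\sum_{i\in A}w_iu_i=0$, the mean load given $A$ and the scores is $w(A)x_A$. Each of the two groups contributes at most the error of Theorem 2, and the pivot contributes at most $w_{\max}$. This proves (i).

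*Drift.* We use a quadratic potential, as in Blackwell's approachability argument [20]. Let $\Phi_t=\sum_iw_iK_t(i)^2$, and abbreviate $K_i=K_t(i)$ and $\bar K=\bar K_t$.

Given the past, the set $A$ and the bids, the expected latency of a participant $i$ is within $\zeta_A$ of $\lambda-gu_i$. Payments are uniformly bounded. Hence the conditional expectation of $(\Phi_{t+1}-\Phi_t)/2$ is at most a constant plus
$$-g\operatorname{sgn}(\bar K)\sum_{i\in A}w_iK_i-g\sum_{i\in A}w_iK_iu_i+\zeta_A\sum_{i\in A}w_i|K_i|. \tag{5}$$

Let $\theta$ be the score of the pivot. Then $(K_i+\beta_i-\theta)u_i=|K_i+\beta_i-\theta|$ for all $i\in A$. Using $\sum_{i\in A}w_iu_i=0$ and the triangle inequality, we get
$$\sum_{i\in A}w_iK_iu_i\ge\sum_{i\in A}w_i|K_i-\theta|-2WB\ge\frac1{2W}\sum_{i,j\in A}w_iw_j|K_i-K_j|-2WB .$$
The last expression does not depend on the bids. Two distinct users both participate with probability $P_{\rm go}^2$, and $\sum_jw_j|K_i-K_j|\ge W|K_i-\bar K|$. Averaging over $A$, we find that (5) is at most
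$$-gP_{\rm go}W|\bar K|-\frac{gP_{\rm go}^2}2\sum_iw_i|K_i-\bar K|+P_{\rm go}\zeta\sum_iw_i|K_i|+2gWB .$$
Since $|K_i|\le|\bar K|+|K_i-\bar K|$, there is a constant $c_0$ such that
$$\mathbb E[\Phi_{t+1}-\Phi_t\mid\text{past}]\le c_0-P_{\rm go}(gP_{\rm go}-2\zeta)\sum_iw_i|K_t(i)|. \tag{6}$$
Summing (6) and using $\Phi_t\ge0$ proves (iii).

*Equity.* Inequality (6) also gives $\mathbb E\Phi_t\le\Phi_0+c_0t$. Thus $P(|K_t(i)|>\delta t)=O(1/t)$ for every $\delta>0$. By the Borel–Cantelli lemma, $K_t(i)/t\to0$ almost surely along the squares. Increments are bounded, so this holds along all $t$.

Let $P_\tau(i)$ indicate participation on day $\tau$. The payment rule gives
$$L_t(i)=\frac{K_t(i)-K_0(i)+\sum_{\tau<t}P_\tau(i)\rho_\tau}{\sum_{\tau<t}P_\tau(i)}$$
once the denominator is positive. The number $\rho_\tau$ is bounded and is determined before participation is drawn. So $(P_\tau(i)-P_{\rm go})\rho_\tau$ are bounded martingale differences, and their averages tend to zero almost surely. The denominator is $P_{\rm go}t+o(t)$ almost surely. Hence
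$$L_t(i)-\frac1t\sum_{\tau<t}\rho_\tau\to0$$
for every $i$, which proves (ii).

*Small weights.* Let $w_{\max}\to0$ with the other data fixed. Then $\Delta\to0$, because $\nu\le2W/w_{\max}$. Given $i\in A$, the demand $w(A)$ has mean within $w_{\max}$ of $P_{\rm go}W$ and variance at most $Ww_{\max}/4$.

By compactness, continuity of $C$ and uniqueness of the optimum, $x_A\to x^\star$ as $w(A)\to P_{\rm go}W$. Then
$$\gamma_A=\min\Big\{1,\ \min_{e:\,d_e\ne0}\frac{\min(x_{A,e},1-x_{A,e})}{|d_e|}\Big\}\to1 .$$
The latencies are uniformly continuous on $[0,W]$, so $\zeta_A\to0$ in conditional probability, uniformly in $i$. Since $\zeta_A$ is bounded, $\zeta\to0$. ∎

### D. Proof of Theorem 4

We build a gadget with designated paths on which whole users cannot be balanced. We then place many copies of it in parallel, so that equality forces users onto these paths in at least half of the copies on average.

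Making paths unique through steps in convex position is a known technique; see Hesse [21]. The imbalance estimate is an eigenvalue bound of the kind used in discrepancy theory [22].

Let $r$ be a large integer, and set
$$m=r^3,\qquad h=mr^2,\qquad q=rh^2=r^{11},\qquad M=2q^5.$$
Constants in $O(\cdot)$ are absolute.

*Step 1: signs.* There are signs $\sigma_{\tau j}\in\{\pm1\}$, for $0\le\tau<m$ and $j\in[r]$, such that
$$\Big|\sum_{\tau}\sigma_{\tau j}\sigma_{\tau j'}\omega^\tau\Big|\le\frac m{2r}\quad\text{whenever }j\ne j'\text{ and }\omega^{2h}=1. \tag{7}$$
To see this, choose the signs independently and uniformly. Hoeffding's inequality, applied to the real and imaginary parts, bounds each failure probability by $4e^{-m/(16r^2)}=4e^{-r/16}$. There are at most $2hr^2$ conditions, so all of them hold with positive probability when $r$ is large.

*Step 2: the gadget.* Put $v_j=(j,j^2)$. A *line* is a pair $(p,j)\in\{0,\dots,h-1\}^2\times[r]$, so there are $q$ lines. In layer $\tau$, the line $(p,j)$ uses an arc, called a *hub*, with label
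$$(\tau,\ p+\tau v_j,\ \sigma_{\tau j}).$$
Lines with the same label share the hub. Each line has a private arc from each of its hubs to its next one. All positions $p+\tau v_j$ lie in $\{0,\dots,2h-1\}^2$, so there are at most $8mh^2=8mq/r$ hubs.

Each line is the only path from its first hub to its last. Indeed, such a path takes steps $v_{j_1},\dots,v_{j_{m-1}}$ with sum $(m-1)v_j$. Comparing both coordinates gives $\sum_\tau(j_\tau-j)^2=0$. Every step therefore has direction $j$, and so belongs to the line $(p,j)$.

**Lemma 4.** *Give each line a real number $u_j(p)$ with $|u_j(p)|\ge\frac12$. Give each hub the sum of the numbers of the lines that use it. Then the squares of the hub values sum to at least $mq/16$.*

*Proof.* Extend each $u_j$ by zero to $(\mathbb Z/2h\mathbb Z)^2$, and put
$$T_\tau(z)=\sum_j\sigma_{\tau j}u_j(z-\tau v_j).$$
This is the value of hub $(\tau,z,+)$ minus that of hub $(\tau,z,-)$, where absent hubs have value zero. Apply the unitary Fourier transform, indexed by the characters $\chi$. Parseval's identity gives
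$$\sum_{\tau,z}T_\tau(z)^2=\sum_\chi\sum_{j,j'}\hat u_j(\chi)\overline{\hat u_{j'}(\chi)}\sum_\tau\sigma_{\tau j}\sigma_{\tau j'}\chi(v_j-v_{j'})^\tau .$$
The innermost sum equals $m$ for $j=j'$. Otherwise it has modulus at most $m/(2r)$, by (7). The right side is thus at least $\frac m2\sum_{j,p}u_j(p)^2\ge mq/8$. The inequality $(a-b)^2\le2(a^2+b^2)$ finishes the proof. ∎

*Step 3: the instance.* Number the lines $k=1,\dots,q$, and take $M$ disjoint copies of the gadget. For each $k$, add an *entry arc* from the origin to a new node, and join that node to the first hub of line $k$ in every copy. Likewise, join the last hub of line $k$ in every copy to a new node, followed by an *exit arc* to the destination. Call all arcs other than entry and exit arcs *inner*. Every route passes through one copy and has exactly $2m+1$ inner arcs.

Class $k$ consists of $M/2$ users of weight $w^{(k)}=1+k/q$. Thus $n=q^6=r^{66}$, $w_{\max}=2$ and $Mq/2\le W\le Mq$.

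Let $x^{(k)}$ be the frequencies obtained by taking entry $k$, line $k$ in a uniformly random copy, and exit $k$. Put
$$F_k=\tfrac12Mw^{(k)},\qquad f^\star=\sum_kF_kx^{(k)}.$$
Each line of each copy carries $w^{(k)}/2$, so $f_e^\star\ge\frac12$ on every arc.

Let $\Gamma=1/(2WM)$ and $c_k=w^{(k)}-\Gamma/2\in[1,2)$. The latencies are
$$l_e(y)=\begin{cases}2c_k-2+(2-c_k)\,y/F_k,&e\text{ is entry or exit arc }k,\\[2pt] \dfrac{\Gamma}{2m+1}\cdot\dfrac{y}{f_e^\star},&e\text{ is inner}.\end{cases}$$
At $f^\star$, every route has marginal cost $4+2\Gamma$. Since $C$ is strictly convex, $f^\star$ is the unique SO. A route with entry $k$ and exit $k'$ has latency $w^{(k)}+w^{(k')}$ at $f^\star$. The frequencies $x^{(k)}$ therefore give every divisible user a latency of twice her weight. This proves (i).

We record two estimates. Entry and exit latencies have slope at most $2/M$. Under any load in $[0,W]^{\mathcal R}$, the inner arcs of a route have total latency between $0$ and $2W\Gamma=1/M$.

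*Step 4: equality keeps users on their lines.* Let $D=\sqrt r/20$, which is the bound in (ii). Suppose that a lottery satisfies $\mathbb E(f_e-f_e^\star)^2\le D^2$ on every arc and has zero inequality. Then, for some $\kappa$, every user $i$ has expected latency $\kappa w_i$. Put $\delta=qD/M$.

Independently of the lottery, choose a user $I$ with probability proportional to her weight. Let $X$ be her weight, and let $Y$ and $Z$ be the class weights associated with her entry and exit arcs.

The expected absolute errors of the entry and exit arcs sum to at most $2qD$. The two estimates above therefore give
$$\mathbb E[Y+Z\mid I]=\kappa X+O(\delta). \tag{8}$$

We have $P(X=w^{(k)})=F_k/W$, while $P(Y=w^{(k)})$ is the mean load of entry $k$ divided by $W$. These differ by at most $D/W$, and the same holds for $Z$. So the first two moments of $Y$ and $Z$ agree with those of $X$ up to $O(\delta)$.

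Taking expectations in (8) now gives $\kappa=2+O(\delta)$. Multiplying (8) by $X$ then gives $\mathbb E[X(Y+Z)]=2\mathbb EX^2+O(\delta)$. Consequently,
$$\mathbb E(X-Y)^2+\mathbb E(X-Z)^2=O(\delta).$$

Say that a user *strays* if her entry or her exit arc is not that of her own class. Distinct class weights differ by at least $1/q$, so $I$ strays with probability $O(q^2\delta)$. All weights exceed one, so the expected number of straying users is $O(Wq^2\delta)=O(q^4D)$. For large $r$ this is at most $M/2$.

Call a copy *clean* if no straying user passes through it. The expected number of clean copies is at least $M/2$.

*Step 5: clean copies are unbalanced.* By Step 2, every user in a clean copy follows the line of her own class. If $N_k$ users follow line $k$ there, the error on that line is $w^{(k)}(N_k-\frac12)$, which has absolute value at least $\frac12$. By Lemma 4, the squared hub errors of the copy sum to at least $mq/16$.

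Averaging over the at most $8Mmq/r$ hubs of the network, we find a hub $e$ with
$$\mathbb E(f_e-f_e^\star)^2\ge\frac{(M/2)(mq/16)}{8Mmq/r}=\frac r{256}>D^2 .$$
This is a contradiction. So inequality is positive on the set of lotteries that satisfy the bound in (ii). That set is compact and inequality is continuous, which proves (ii).

*Step 6: equity.* We have $x^\star=\sum_k(F_k/W)x^{(k)}$, with every coefficient at least $1/(2q)$. Hence $d=(x^{(q)}-x^{(1)})/(2q)$ satisfies (1) with $g\ge1/(2q)$. With $P_{\rm go}=1$, the estimates of Step 3 give $\zeta\le(4\Delta+1)/M$. This is less than $g/2$ for large $r$, which proves (iii). ∎

## References

[1] L. Pedroso, A. Agazzi, W. P. M. H. Heemels and M. Salazar, "Fair artificial currency incentives in repeated weighted congestion games: Equity vs. equality," arXiv:2403.03999, 2024.

[2] A. Censi, S. Bolognani, J. G. Zilly, S. S. Mousavi and E. Frazzoli, "Today me, tomorrow thee: Efficient resource allocation in competitive settings using karma games," *IEEE ITSC*, 2019.

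[3] M. Salazar, D. Paccagnan, A. Agazzi and W. P. M. H. Heemels, "Urgency-aware optimal routing in repeated games through artificial currencies," *Eur. J. Control*, 2021.

[4] L. Pedroso, W. P. M. H. Heemels and M. Salazar, "Urgency-aware routing in single origin-destination itineraries through artificial currencies," arXiv:2303.16945, 2023.

[5] "Wardropian cycles make traffic assignment both optimal and fair by eliminating price-of-anarchy with cyclical user equilibrium for compliant connected autonomous vehicles," arXiv:2507.19675, 2025.

[6] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, 1993.

[7] E. Budish, Y.-K. Che, F. Kojima and P. Milgrom, "Designing random allocation mechanisms: Theory and applications," *Amer. Econ. Rev.*, 2013.

[8] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, 1981.

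[9] Y. Dinitz, N. Garg and M. X. Goemans, "On the single-source unsplittable flow problem," *Combinatorica*, 1999.

[10] S. Morell and M. Skutella, "Single source unsplittable flows with arc-wise lower and upper bounds," *Math. Program.*, 2022.

[11] V. Traub, L. Vargas Koch and R. Zenklusen, "Single-source unsplittable flows in planar graphs," arXiv:2308.02651, 2023.

[12] M. Majthoub Almoghrabi, M. Skutella and P. Warode, "Integer and unsplittable multiflows in series-parallel digraphs," *IPCO*, 2025.

[13] C. Swamy, V. Traub, L. Vargas Koch and R. Zenklusen, "Unsplittable cost flows from unweighted error-bounded variants," arXiv:2510.21287, 2025.

[14] K. Bérczi, S. Liu, V. Reis and J. Tarnawski, "Weighted equitability and matroid-constrained discrepancy," arXiv:2608.13983, 2026.

[15] "Single-source minimum-cost unsplittable flow in general directed graphs," arXiv:2612.31717, 2026.

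[16] R. Fagin and J. H. Williams, "A fair carpool scheduling algorithm," *IBM J. Res. Dev.*, 1983.

[17] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[18] N. Karmarkar and R. M. Karp, "The differencing method of set partitioning," technical report, UC Berkeley, 1982.

[19] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica*, 1981.

[20] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[21] W. Hesse, "Directed graphs requiring large numbers of shortcuts," *SODA*, 2003.

[22] J. Matoušek, *Geometric Discrepancy*. Springer, 1999.
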